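# Simultaneous m-Term Approximation of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study approximation of all elements of an $N$-dimensional space by the same $m$ elements of a dictionary. Suppose that the convex hull of the dictionary has approximation rate $m^{-\alpha}$, in a hereditary sense or in the sense of entropy. We prove that in every Banach space the simultaneous rate is $N^{\theta}m^{-\alpha}$, where $\theta=\min\{1,\max\{1/2,\alpha\}\}$, with logarithmic factors if $\alpha\ge1/2$. The exponent $\theta$ is best possible for every $\alpha$. In $L_p$ we find the exact order of the error, with a logarithmic restriction on $m/N$ when $p>2$. For $1<p\le2$ this order is attained by a vector greedy algorithm whose output is linear in the approximated element. In a Hilbert space the same algorithm attains the entropy rate with the factor $N^{1/2}$.

## 1 Introduction

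In $m$-term approximation the dictionary elements are chosen after the function is given. This is expensive when many related functions have to be treated. Lutoborski and Temlyakov [14] pointed this out for bilinear approximation of the kernels

$$f(x,y)=\sum_{i=1}^N a_if^i(x,y).$$

Each new set of coefficients requires a new Schmidt expansion. They proposed to look for one system of products $\phi_j(x)\psi_j(y)$ that serves all the coefficients, and introduced vector greedy algorithms for this purpose.

The object to be approximated is thus an $N$-dimensional space. The estimates in [14], however, concern the $N$ given elements. If these lie in the convex hull of a dictionary in a Hilbert space, the Vector Weak Orthogonal Greedy Algorithm (VWOGA) approximates each of them with error of order $(N/m)^{1/2}$. The same bound results from giving $m/N$ terms to each element separately. Leviatan and Temlyakov [10], [11] continued the study of $N$ given elements in Hilbert and Banach spaces. A componentwise estimate for neural networks with many outputs is in [17].

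Suppose that single elements are approximated at the rate $m^{-\alpha}$. Separate approximation of a well chosen spanning set (Lemma 1 below), followed by the triangle inequality, gives the bound $N^{1/2+\alpha}m^{-\alpha}$ on the whole space. We show that the correct power of $N$ is$$\theta(\alpha)=\begin{cases}1/2,&0<\alpha\le1/2,\\ \alpha,&1/2\le\alpha\le1,\\ 1,&\alpha\ge1.\end{cases}$$

For $\alpha<1/2$ a subspace can therefore be much harder to approximate than $N$ elements. For $1/2\le\alpha\le1$ the two problems have the same worst-case rate up to logarithms. For $\alpha>1$ common terms improve on the separate bound $(N/m)^\alpha$ in every Banach space.

The most familiar case is the rate $m^{-1/2}$ of Maurey's lemma [16]. There accuracy $\varepsilon$ on the whole space requires about $N/\varepsilon^2$ terms rather than $N^2/\varepsilon^2$.

## 2 Simultaneous Approximation. Basic Notions

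Let $X$ be a real Banach space. By a dictionary we mean any symmetric subset $\mathcal D$ of its unit ball; completeness is not needed. Let $\mathcal A_1(\mathcal D)$ be the closed convex hull of $\mathcal D$, and let $\|\cdot\|_{\mathcal A_1}$ be its Minkowski functional. We study

$$\sigma_m(\mathcal D,N):=\sup_{\dim E\le N}\ \inf_{g_1,\dots,g_m\in\mathcal D}\ \sup_{f\in E\cap\mathcal A_1(\mathcal D)}\operatorname{dist}\big(f,\operatorname{span}\{g_1,\dots,g_m\}\big).$$

For $N=1$ this is the usual best $m$-term approximation of $\mathcal A_1(\mathcal D)$. We write $|a|$ for the Euclidean norm, $L_p=L_p[0,1]$ and $p'=p/(p-1)$.

There are two convenient ways to express a rate for single elements. The entropy number $\epsilon_m(\mathcal D)$ is the infimum of the radii for which $2^m$ balls cover $\mathcal A_1(\mathcal D)$. The hereditary error measures how well an average is approximated by half of its own terms:

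$$\beta_m(\mathcal D):=\sup_{g_1,\dots,g_{2m}\in\mathcal D}\ \min_{|I|\le m}\operatorname{dist}\Big(\frac1{2m}\sum_{j=1}^{2m}g_j,\ \operatorname{span}\{g_j:j\in I\}\Big).$$

If any $2m$ elements admit signs with $\|\sum\pm g_j\|\le2m\eta$, then $\beta_m\le\eta$. Indeed, adding or subtracting the signed sum cancels at least half of the terms. Random signs thus give, for every dictionary in $L_p$, $1<p<\infty$,

$$\beta_m\le C(p)m^{-\alpha_p},\qquad \alpha_p:=\min\{1/p',1/2\}.\tag{1}$$

Our main result is the following.

**Theorem 1** *Let $X$ be any Banach space, $\alpha>0$ and $B\ge1$. Assume that $\beta_m(\mathcal D)\le Bm^{-\alpha}$ for all $m$, or that $\epsilon_m(\mathcal D)\le Bm^{-\alpha}$ for all $m$. Then for all $m$ and $N$*

$$\sigma_m(\mathcal D,N)\le C(\alpha)Bm^{-\alpha}\begin{cases}N^{1/2},&\alpha<1/2,\\ N^{1/2}\ln^{3/2}(eN),&\alpha=1/2,\\ N^{\alpha}\ln^{2\alpha}(eN),&1/2<\alpha<1,\\ N\ln^{3\alpha+3}(em),&\alpha\ge1.\end{cases}$$

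The theorem applies in particular to the uniform norm. Consider the ridge functions $\pm\frac12(\langle\omega,x\rangle+b)_+$, $|\omega|,|b|\le1$, on the unit ball of $\mathbb R^d$. The contraction principle for random signs gives $\alpha=1/2$ with an absolute constant $B$. Hence one hidden layer of $CN\ln^3(eN)/\varepsilon^2$ neurons approximates every $f$ in an $N$-dimensional space uniformly within $\varepsilon\|f\|_{\mathcal A_1}$. For indicators of half-spaces in $\mathbb R^d$, $d\ge2$, the discrepancy bound of [15] gives $\alpha=1/2+1/(2d)$.

In smooth spaces the logarithm at $\alpha=1/2$ disappears once $m$ is slightly larger than $N$.

**Theorem 2** *Assume that*

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+L^2\|y\|^2,\qquad x,y\in X.\tag{2}$$

*Then for any dictionary and any $m\ge N\ln^5(eN)$ we have $\sigma_m(\mathcal D,N)\le CL(N/m)^{1/2}$.*

Condition (2) holds in $L_p$, $2\le p<\infty$, with $L^2=p-1$ (see [3]). The next theorem shows that $\theta(\alpha)$ is sharp. It also shows that neither the logarithm at $\alpha=1/2$ nor the restriction in Theorem 2 can simply be omitted.

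**Theorem 3** *(i) For every $\alpha>0$ and $N\le m$ there are $X$ and $\mathcal D$ such that $\beta_n(\mathcal D)\le C(\alpha)n^{-\alpha}$ for all $n$ and*

$$\sigma_m(\mathcal D,N)\ge c(\alpha)\min\{1,N^{\theta(\alpha)}m^{-\alpha}\}.$$

*This lower bound with $\alpha=\alpha_p$ holds for a suitable dictionary in $L_p$.*

*(ii) Let $6<p<\infty$. For every integer $k\ge1$ there are $N$ and $\mathcal D\subset L_p$ such that $\sigma_{kN}(\mathcal D,N)\ge1/4$.*

We now turn to greedy algorithms. Let $1<p\le2$, and let $E\subset L_p$ have dimension $N$. For a vector of functions $r=(r^1,\dots,r^n)$ put

$$\|r\|:=\big\||r|\big\|_p,\qquad w(r):=\big(|r|/\|r\|\big)^{p-2},$$

with $w(r)=0$ where $r=0$. By a theorem of Lewis [12], $E$ has a basis $u=(u^1,\dots,u^N)$ such that $\int w(u)u^iu^j=\delta_{ij}/N$. In particular $\|u\|=1$. For $p=2$ this is a rescaled orthonormal basis.

**Algorithm 1 (Renormalized Vector Greedy Algorithm, RVGA)** *Start with $V=\{0\}$, the identity $R_0$ on $E$, $G_0=0$ and $w_0=w(u)$. Stage $s\ge1$ consists of the following steps.*

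1. *Choose $u^1,\dots,u^n\in E$ so that the $R_{s-1}u^i$ form a basis of $R_{s-1}E$ and*
$$\int w_{s-1}(R_{s-1}u^i)(R_{s-1}u^j)=\delta_{ij}/N.$$
2. *Put $r^i=u^i-v^i$, where $v^1,\dots,v^n\in V$ minimize $\|r\|$.*
3. *If some $\varphi\in\mathcal D$ satisfies*
$$\sum_{i=1}^n\Big(\int w(r)r^i\varphi\Big)^2>4^{-s},$$
*adjoin any such $\varphi$ to $V$ and return to step 2.*
4. *Otherwise put $w_s=w(r)$. Define the linear map $R_s$ by $R_su^i=r^i$ and $R_s=0$ on $\ker R_{s-1}$. The approximant is $G_sf:=f-R_sf\in V$.*

Step 2 is the Chebyshev step of [22], and selection by a sum of squares occurs in [11]. Residuals are orthonormalized at every step in the rank aware recovery algorithms of [8]. The update of the weight resembles the iteration in [7]. In the RVGA the residuals are renormalized once per threshold.

**Theorem 4** *Let $1<p\le2$ and let $\mathcal D$ be any dictionary in $L_p$. The operator $G_s$ uses at most $2^{(s+2)p'}$ elements. For all $f\in E$ and $h\in L_p$,*

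$$\|f-G_sf\|_p\le2N^{1/p-1/2}\|f-h\|_p+2N^{1/2}2^{-s}\|h\|_{\mathcal A_1}.$$

*In particular $\sigma_m(\mathcal D,N)\le16N^{1/2}m^{-1/p'}$.*

The algorithm needs no information about $h$ or about the norm $\|\cdot\|_{\mathcal A_1}$. Theorems 2–4 give the exact order in $L_p$.

**Corollary 1** *Let $1<p\le2$ and $m\ge N$, or let $2<p<\infty$ and $m\ge N\ln^5(eN)$. Then, with constants depending only on $p$,*

$$\sup_{\mathcal D\subset L_p}\sigma_m(\mathcal D,N)\asymp\min\{1,N^{1/2}m^{-\alpha_p}\}.$$

In a Hilbert space the RVGA needs no weights, and $G_s$ is an orthogonal projection. Here existence statements of the above kind can also be deduced by duality from Lemma 1 and sampling theorems such as [6, Corollary 12]. Our contribution in this case is the greedy realization.

For one element, Siegel and Xu [18] and Li and Siegel [13] proved that orthogonal greedy approximation attains the entropy rate. We extend this to the RVGA and to the VWOGA. Recall that the VWOGA takes the largest of the $N$ residuals and selects an element whose inner product with it is at least $t$ times the supremum. It then projects all $N$ elements onto the enlarged span.

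**Theorem 5** *Let $X$ be a Hilbert space, and let $\epsilon_m(\mathcal D)\le Bm^{-\alpha}$ for all $m$, where $B\ge1$.*

*(i) In the RVGA the operator $G_s$ uses at most $C(\alpha)(2^sB)^{1/\alpha}$ elements. Hence $\sigma_m(\mathcal D,N)\le C(\alpha)BN^{1/2}m^{-\alpha}$.*

*(ii) For $f^1,\dots,f^N\in\mathcal A_1(\mathcal D)$, all errors of the VWOGA after $m$ steps are at most $C(\alpha)t^{-1}BN^{1/2}m^{-\alpha}$.*

For instance, the ridge functions $(\langle\omega,x\rangle+b)_+^k$ in $L_2$ of a ball in $\mathbb R^d$, $d\ge2$, have $\alpha=1/2+(2k+1)/(2d)$ (see [19]). Our last theorem shows that, up to logarithms, no dictionary in a Hilbert space with a power rate avoids the factor $N^{1/2}$.

**Theorem 6** *Let $X$ be a Hilbert space, and let $\sigma_m(\mathcal D,1)\ge bm^{-\alpha}$ for all $m$, where $b,\alpha>0$. Then for $N\le m$*

$$\sigma_m(\mathcal D,N)\ge c(\alpha,b)N^{1/2}m^{-\alpha}\ln^{-\alpha-1}(em).$$

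We do not determine the best logarithmic factors in Theorem 1. For $p>2$ our construction uses random selection, and we have no greedy algorithm of optimal order.

## 3 Rate of Approximation in Banach Spaces

Theorem 1 follows from four lemmas. The first two are known, and we include their short proofs.

**Lemma 1** *(see [4, Lemma 3.4]) Let $K$ be a nonempty compact subset of a space of dimension at most $N$. There are $f^1,\dots,f^{2N}\in K$ such that every $f\in K$ equals $\sum a_if^i$ with $|a|\le1$.*

**Proof.** We may assume that $K$ spans $\mathbb R^\nu$, $\nu\le N$. Choose the $f^i$ to maximize $\det Q$, where $Q=\sum f^i\otimes f^i$. For $f\in K$ let $Q'=Q+f\otimes f$. Deleting a vector $v$ from $Q'$ multiplies its determinant by $1-\langle Q'^{-1}v,v\rangle$. The $2N+1$ numbers $\langle Q'^{-1}v,v\rangle$ have sum $\nu$, and by maximality the one for $f$ is the smallest. It equals $\tau/(1+\tau)$, where $\tau=\langle Q^{-1}f,f\rangle$. Hence $\tau\le1$. Take $a_i=\langle Q^{-1}f,f^i\rangle$, so that $|a|^2=\tau$. ∎

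A family of maps into $\{0,1,*\}$ *shatters* a set if it realizes every pattern of zeros and ones on that set.

**Lemma 2** *([2]) Let $\mathcal H$ be a family of such maps on $n$ points that shatters no set of more than $d$ points, $1\le d\le n$. There is a family $\mathcal S$ of sets with*

$$\log_2|\mathcal S|\le d\log_2^2(en/d)$$

*such that for every $h\in\mathcal H$ some $S\in\mathcal S$ contains $h^{-1}(1)$ and is disjoint from $h^{-1}(0)$.*

**Proof.** Let $s(\mathcal G)$ be the number of sets shattered by $\mathcal G$. Then $s(\mathcal H)\le(en/d)^d$. The subfamilies $\mathcal G_{x,b}=\{h\in\mathcal G:h(x)=b\}$ satisfy

$$s(\mathcal G_{x,0})+s(\mathcal G_{x,1})\le s(\mathcal G).$$

Indeed, a set shattered by either subfamily omits $x$. If it is shattered by both, its union with $x$ is shattered by $\mathcal G$.

Given $h$, start with $\mathcal G=\mathcal H$ and visit the points in a fixed order. At $x$ let $b\in\{0,1\}$ maximize $s(\mathcal G_{x,b})$, with $b=0$ in a tie. Output $b$ unless $h(x)=1-b$. In that case make a correction: output $1-b$ and replace $\mathcal G$ by $\mathcal G_{x,1-b}$.

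Each correction at least halves $s(\mathcal G)$, and $h$ remains in $\mathcal G$. So there are at most $u=d\log_2(en/d)\ge d$ corrections. Their positions determine the output. The number of possible outputs is thus at most

$$\sum_{i\le u}\binom ni\le(n/d)^u(1+d/n)^n\le(en/d)^u.\qquad∎$$

In this section a *functional* means an element of the unit ball of $X^*$. We call $g_1,\dots,g_d$ *$\lambda$-free* if for every $I\subset\{1,\dots,d\}$ some functional $F$ satisfies $F(g_j)=0$ for $j\in I$ and $F(g_j)>\lambda$ for $j\notin I$.

If $2d$ elements of $\mathcal D$ are $\lambda$-free, then $\beta_d>\lambda/2$. If $d$ elements are $\lambda$-free, then $\|\sum c_jg_j\|\ge\frac\lambda2\sum|c_j|$, and comparison of volumes in $\ell_1^d$ gives $\epsilon_d\ge\lambda/8$. After multiplying $B$ by $C(\alpha)$, either assumption of Theorem 1 therefore implies that for all $d\ge1$

$$\text{no } d \text{ elements of } \mathcal D \text{ are } Bd^{-\alpha}\text{-free}.\tag{3}$$

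For $d=1$ condition (3) says that $\|g\|\le B$ on $\mathcal D$.

The next lemma uses the double sampling argument of Vapnik and Chervonenkis. For related estimates in learning theory see [1], [20].

**Lemma 3** *Let $0<\alpha\le1$, $B>0$, and assume (3) for $d\le M$. Let $g_1,g_1',\dots,g_M,g_M'$ be independent, finitely valued random elements of $\mathcal D$, with $g_j'$ distributed as $g_j$. There is a random variable $Z$ with $\mathbb EZ\le C$ and the following property. If a functional $F$ vanishes at $g_1,\dots,g_M$, then the nonincreasing rearrangement $F_l^*$ of the numbers $|F(g_j')|$ satisfies*

$$F_l^*\le ZB\,l^{-\alpha}\ln^{2\alpha}(eM/l),\qquad 1\le l\le M.\tag{4}$$

**Proof.** Generate the $M$ pairs first. Then decide by independent fair coins which member of each pair is primed. We condition on the pairs.

Let $Y_d$ be the largest number of indices $j$ with $F(g_j')>Bd^{-\alpha}$, over functionals $F$ vanishing at all unprimed elements. Every functional defines a map on the $2M$ positions: it is $0$ where $F=0$, is $1$ where $F>Bd^{-\alpha}$, and is $*$ elsewhere. By (3), Lemma 2 supplies at most $2^{H_d}$ sets, where $H_d=d\log_2^2(2eM/d)\ge d$. These sets do not depend on the coins.

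If $Y_d\ge tH_d$, one of these sets has at least $tH_d$ positions, all of them primed. A fixed set $S$ is entirely primed with probability at most $2^{-|S|}$. Hence

$$\mathbb P(Y_d\ge tH_d)\le2^{(1-t)d},\qquad t\ge1.$$

Summing over $d$, we see that $\Theta=\max\{1,\max_{d\le M}Y_d/H_d\}$ satisfies $\mathbb E\Theta^2\le C$.

Given $l$, put $\Lambda=\ln(eM/l)$ and $d=\lceil l/(K\Theta^2\Lambda^2)\rceil$, where $K$ is a large absolute constant. If $d\ge2$, the number of $j$ with $|F(g_j')|>Bd^{-\alpha}$ is at most

$$2\Theta H_d\le\frac{Cl}{K\Theta\Lambda^2}\big(\Lambda+\ln(K\Theta^2\Lambda^2)\big)^2<l.$$

So $F_l^*\le Bd^{-\alpha}$. This also holds if $d=1$, and (4) follows with $Z=K\Theta^2$. ∎

For $\alpha\ge1$ random selection is preceded by a deterministic step. The case $d=1$ of the next lemma is akin to the estimate of sampling numbers by entropy numbers in [23].

**Lemma 4** *Assume (3) for all $d$, with $\alpha\ge1$ and $B\ge1$. Let $A=C(\alpha)B\ln^{2\alpha}(em)$, where $C(\alpha)$ is sufficiently large. There is a space $V_0$ spanned by at most $m\log_2(2m)$ elements of $\mathcal D$ such that, for every $d\le m$, no $d$ elements of $\mathcal D$ are $2Am^{1-\alpha}d^{-1}$-free in $X/V_0$.*

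**Proof.** Start with $V_0=\{0\}$ and treat the powers of two $d\le m$ in turn. Put $\lambda=Am^{1-\alpha}/d$. As long as some $d$ elements are $\lambda$-free modulo the current $V_0$, adjoin them. Enlarging $V_0$ creates no new free tuples, and subtuples of free tuples are free. It therefore suffices to show that each $d$ takes fewer than $r=\lceil m/d\rceil$ rounds.

Suppose that $r$ rounds occur. They involve $dr\le2m$ elements. In each round fix $2^d$ functionals witnessing freeness; they vanish on the elements of the earlier rounds. Averaging one functional from each round gives $2^{dr}\ge2^m$ functionals. Put $t=Am^{-\alpha}/4$. Any two of these averages differ by more than $\lambda/r\ge2t$ at an element of the first round in which the choices differ. In particular $t<1$.

Consider the pairs $(g,a)$, where $g$ is one of the $dr$ elements and $a\in t\mathbb Z\cap[-1,1]$. There are at most $24m^{1+\alpha}$ of them. A functional $F$ labels $(g,a)$ by $0$ if $F(g)\le a$, by $1$ if $F(g)\ge a+t$, and by $*$ otherwise. Any two of our averages give opposite labels to some pair. So the family $\mathcal S$ of Lemma 2 has at least $2^m$ members.

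Suppose that $\nu$ pairs $(g_j,a_j)$ are shattered. Half the difference of the functionals for two opposite patterns satisfies $\varepsilon_jF(g_j)\ge t/2$, and any signs $\varepsilon_j$ can be obtained in this way. By convexity the set of vectors $(F(g_j))_j$ contains $[-t/2,t/2]^\nu$. Hence the $g_j$ are $t/3$-free, and (3) gives $\nu\le m(12B/A)^{1/\alpha}$. Lemma 2 now yields

$$m\le m(12B/A)^{1/\alpha}\log_2^2(24em^{1+\alpha}).$$

This is false when $C(\alpha)$ is large. ∎

**Proof of Theorem 1.** Put $n=2N$, and apply Lemma 1 to $E\cap\mathcal A_1(\mathcal D)$. By the Hahn–Banach theorem, the error of a space $V$ on this set is at most

$$\Delta(V):=\sup_{|a|\le1}\operatorname{dist}\Big(\sum_{i=1}^na_if^i,V\Big)=\sup_{F|_V=0}\Big(\sum_{i=1}^nF(f^i)^2\Big)^{1/2}.$$

Moving each $f^i$ by $\eta$ changes $\Delta(V)$ by at most $\eta\sqrt n$. So we may assume that $f^i$ is the mean of a finitely supported probability measure $\mu_i$ on $\mathcal D$.

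Let $\alpha<1$. For $m<n$ the claim is trivial, since $\sigma_m\le1$. Otherwise put $k=\lfloor m/n\rfloor$ and $M=nk$. Draw $g_{ij},g_{ij}'$, $1\le j\le k$, independently from $\mu_i$, and let $V=\operatorname{span}\{g_{ij}\}$. Put $y_i(F)=k^{-1}\sum_jF(g_{ij}')$. Its mean over the primed elements is $F(f^i)$, so Jensen's inequality gives

$$\mathbb E\Delta(V)\le\mathbb E\sup_{F|_V=0}|y(F)|.\tag{5}$$

By (4), the $s$-th largest of the numbers $|y_i(F)|$ is at most

$$\frac1{sk}\sum_{l\le sk}F_l^*\le C(\alpha)ZB(sk)^{-\alpha}\ln^{2\alpha}(en/s).$$

Consequently

$$\mathbb E\Delta(V)\le C(\alpha)Bk^{-\alpha}\Big(\sum_{s=1}^ns^{-2\alpha}\ln^{4\alpha}(en/s)\Big)^{1/2}.$$

The sum is of order $n^{1-2\alpha}$, $\ln^3(en)$ or $\ln^{4\alpha}(en)$ according as $\alpha<1/2$, $\alpha=1/2$ or $\alpha>1/2$. This proves the first three estimates.

Let $\alpha\ge1$. In the quotient $X/V_0$ of Lemma 4, condition (3) holds for $d\le m$ with exponent $1$ and constant $B'=2Am^{1-\alpha}$. If $m<n$, we use the fact that $\mathcal A_1(\mathcal D)$ lies within $B'$ of $V_0$. If $m\ge n$, we apply (4) and (5) in the quotient, with

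$$|y(F)|\le k^{-1}\sum_{l\le M}F_l^*\le CZB'k^{-1}\ln^3(em).$$

In both cases at most $m\log_2(4m)$ elements give the error $C(\alpha)BNm^{-\alpha}\ln^{2\alpha+3}(em)$. Replacing $m$ by an integer of order $m/\ln(em)$ completes the proof. ∎

Theorem 2 requires one more lemma. Splitting the coefficients by size and using smoothness one group at a time comes from work on the $\Lambda(p)$ problem, see [5], [21].

**Lemma 5** *Let $X$ satisfy (2). Let $x_{ij}$, $i\le n$, $j\le k$, lie in its unit ball, and let $k^{-1}\sum_{i,j}F(x_{ij})^2\le\tau^2$ for every functional $F$. With independent standard Gaussian variables $\gamma_{ij}$ put $Ta=k^{-1/2}\sum_{i,j}a_i\gamma_{ij}x_{ij}$. Then*

$$\mathbb E\sup_{|a|\le1}\|Ta\|\le2L+C\tau\ln(en).$$

**Proof.** Let $\mathcal N$ consist of the vectors of the Euclidean unit ball with coordinates in $(2\sqrt n)^{-1}\mathbb Z$. It is a $1/2$-net, so $\|T\|\le2\max_{\mathcal N}\|Ta\|$. At most $(5n^2)^s$ of its vectors have $s$ or fewer nonzero coordinates.

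Let $b,c\in\mathcal N$ have disjoint supports. Then $Tb$ and $Tc$ are independent. Repeated use of (2) gives $\mathbb E\|x+Tc\|^2\le\|x\|^2+L^2|c|^2$ for fixed $x$. The Lipschitz constant of $\|x+Tc\|$ in the Gaussian variables is at most $\tau\|c\|_\infty$. By Gaussian concentration, the inequality

$$\|Tb+Tc\|\le\big(\|Tb\|^2+L^2|c|^2\big)^{1/2}+u\,2^{\nu/2}\tau\|c\|_\infty\tag{6}$$

fails with probability at most $\exp(-2^\nu u^2/2)$.

Let $U$ be the least $u\ge0$ such that (6) holds for all $\nu\ge0$ and all such $b,c$ with supports of size at most $2^\nu$. Then

$$\mathbb P(U>u)\le\sum_{\nu\ge0}\big(25n^4e^{-u^2/2}\big)^{2^\nu},$$

so $\mathbb EU\le C\ln^{1/2}(en)$.

For $a\in\mathcal N$, order the coordinates by decreasing modulus. Let $a^{(\nu)}$ retain those of ranks $2^\nu,\dots,2^{\nu+1}-1$. Adding these groups one after another by means of (6), we obtain

$$\|Ta\|\le L|a|+U\tau\sum_\nu2^{\nu/2}\|a^{(\nu)}\|_\infty.$$

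For $\nu\ge1$ we have $2^{\nu/2}\|a^{(\nu)}\|_\infty\le\sqrt2\,|a^{(\nu-1)}|$. Thus the sum is at most $1+(2\log_2n)^{1/2}$, and the lemma follows. ∎

**Proof of Theorem 2.** By (2) we have $L\ge1$ and $\beta_m\le Lm^{-1/2}$. We may assume $m\ge4N$. Use the notation of the proof of Theorem 1 with $k=\lfloor m/(2n)\rfloor$, and let $W=\operatorname{span}\{g_{ij},g_{ij}'\}$. Then

$$\Delta(W)\le\sup_{|a|\le1}\Big\|\frac1k\sum_{i,j}a_i(g_{ij}'-f^i)\Big\|_{X/V}.$$

Condition on the unprimed elements. By Gaussian symmetrization, the expectation of the right side is at most $\sqrt{2\pi/k}\,\mathbb E\|T\|$. Here $T$ is formed from the images of the $g_{ij}'$ in $X/V$.

The quotient satisfies (2). By (4), Lemma 5 applies with $\tau=CZLk^{-1/2}\ln^{3/2}(enk)$. Therefore

$$\mathbb E\Delta(W)\le CLk^{-1/2}\big(1+k^{-1/2}\ln^{3/2}(enk)\ln(en)\big).$$

The assumption on $m$ gives $\ln(enk)\le Ck^{1/5}$, so the bracket is bounded. ∎

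## 4 Lower Estimates

We use the standard fact that a separable Hilbert space embeds isometrically in $L_p$ by means of Gaussian variables. The same is then true of Hilbert-valued $L_p$ spaces and of their $\ell_p$-sums.

**Proof of Theorem 3 (i).** Let $\alpha=\alpha_p$ and $q=\min\{p,2\}$. This covers all $\alpha\le1/2$. In $\ell_2^N\oplus_p\ell_q\subset L_p$ take the elements

$$\pm\tfrac12(x,e_{x,j}),\qquad x\in\{\pm N^{-1/2}\}^N,\quad j\ge1,$$

where the $e_{x,j}$ are distinct coordinate vectors. The bound for $\beta_n$ is (1). Averaging over $j$ shows that $\frac12(x,0)\in\mathcal A_1(\mathcal D)$.

Suppose that $m$ distinct pairs $(x_i,j_i)$ are selected. By Khintchine's inequality some sign vector $x$ satisfies $\sum_i|\langle x,x_i\rangle|^{q'}\le m(q'/N)^{q'/2}$. The linear form

$$F(u,v)=\langle u,x\rangle-\sum_i\langle x_i,x\rangle v_{x_i,j_i}$$

vanishes on the selected elements and has norm at most $1+(q'/N)^{1/2}m^\alpha$. Its value at $\frac12(x,0)$ is $1/2$. This gives the claim.

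For $\alpha>1/2$ put $k=\lceil m/N\rceil$. We take $\mathcal D=\{\pm g_j\}$, and let $f^1,\dots,f^N$ be the averages of the first $N$ consecutive blocks of $2k$ elements. Some block contains at most $k$ selected elements.

If $\alpha<1$, let $g_j=e_j$ in $\ell_q$, $q=1/(1-\alpha)$. Cancelling repeated elements in pairs gives $\beta_n\le(2n)^{-\alpha}$. The error on that block is at least $k^{-\alpha}/2$.

If $\alpha\ge1$, let $g_j=j^{1-\alpha}e_j$ in $\ell_\infty$. Among $2n$ elements, keep one for each index $j\le n/2$ and one for each index occurring at least four times. This shows that $\beta_n\le C(\alpha)n^{-\alpha}$. The error on that block is at least $(4m)^{1-\alpha}/(2k)\ge c(\alpha)Nm^{-\alpha}$. ∎

**Proof of Theorem 3 (ii).** Since $p>6$, there is a prime $r$ with $3\sqrt{rk}\,r^{3/p}\le r-1$. Put $T=4rk$ and $h_j=e_j-T^{-1}(1,\dots,1)\in\mathbb R^T$. Then $|h_j|\le1$ and $\sum h_j=0$. For a set $J$ of at most $2rk$ indices, the vector $v_J=\mathbf 1_J/(1-|J|/T)$ satisfies

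$$\langle v_J,h_j\rangle=1\quad(j\in J),\qquad |v_J|\le3\sqrt{rk}.$$

Let $G=\mathbb F_r^n$, $N=r^n$ and $\chi(t)=e^{2\pi it/r}$. Give $\Omega=G\times G\times\mathbb F_r$ the uniform probability measure. For an affine line $\ell\subset G$ put $x_\ell=r^{-1/2}\mathbf 1_\ell\in\ell_2(G)$, and define two functions on $\Omega$:

- $y_\ell(\xi,\zeta,t)=\chi(\zeta\cdot z)$ if exactly one $z\in\ell$ satisfies $\xi\cdot z=t$, and $y_\ell=0$ otherwise;
- $\psi_\ell(\xi,\zeta,t)=r^3\overline{\chi(\zeta\cdot z)}$ if $\xi\cdot z=t$ and $\zeta\cdot z$ is constant for $z\in\ell$, and $\psi_\ell=0$ otherwise.

The support of $\psi_\ell$ has measure $r^{-3}$, so $\|\psi_\ell\|_{p'}=r^{3/p}$. For distinct lines $I,\ell$ we have

$$\int\psi_Iy_\ell=(1-1/r)\,|I\cap\ell|.\tag{7}$$

Indeed, condition on the support of $\psi_I$. The average over $\zeta$ vanishes unless the point $z$ in the definition of $y_\ell$ lies on $I$. If the lines meet, this happens exactly when $\xi\cdot z$ is nonconstant on $\ell$. That event has conditional probability $1-1/r$.

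In the real space $\ell_2(G)\oplus_pL_p(\Omega;\mathbb C^T)\subset L_p$ take the elements $\pm\frac12(x_\ell,y_\ell h_j)$. Averaging over $j$ gives $\frac12(x_\ell,0)\in\mathcal A_1(\mathcal D)$. These vectors lie in a space of dimension $N$.

Suppose that $kN$ elements are selected. At least $N/2$ points of $G$ lie on the lines of at most $2rk$ of them. Join two such points if they lie on a common selected line. The resulting graph has a proper coloring with $2r^2k$ colors. Refine the color of a point by the set of indices $j$ of the selected elements passing through it.

The number of refined colors does not depend on $n$. By the density Hales–Jewett theorem [9], a subset of $\mathbb F_r^n$ of fixed positive density contains a line once $n$ is large. We thus obtain a line $I$ all of whose points have the same color and the same index set $J$. It is not a selected line, since the coloring is proper. By (7),

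$$F(x,y)=\langle x,x_I\rangle-\frac1{r-1}\operatorname{Re}\int\psi_I\langle y,v_J\rangle$$

vanishes on all selected elements. Its norm is at most $2$, and its value at $\frac12(x_I,0)$ is $1/2$. ∎

**Proof of Theorem 6.** By monotonicity in $N$ it suffices to treat even $N$. Fix $\sigma>\sigma_m(\mathcal D,N)$. Let $u$ be an average of $2^jN$ elements of $\mathcal D$, $j\ge1$. Split these into $N$ equal groups with averages $f^i$. Some space $V$ spanned by $m$ elements is within $\sigma$ of every $f^i$. By the parallelogram identity there are signs such that

$$\operatorname{dist}\Big(\frac1N\sum_{l\le N/2}\pm(f^{2l-1}-f^{2l}),V\Big)\le\sigma\sqrt{2/N}.$$

Subtracting this signed sum from $u$ leaves an average of $2^{j-1}N$ elements.

By Maurey's lemma, every $f\in\mathcal A_1(\mathcal D)$ is within $2^{-J/2}$ of an average of $2^JN$ elements. Applying the above step $J$ times, we get

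$$b\big((J+1)m\big)^{-\alpha}\le\sigma_{Jm+N}(\mathcal D,1)\le2^{-J/2}+J\sigma\sqrt{2/N}.$$

It remains to take $J=\lceil C(\alpha,b)\ln(em)\rceil$. ∎

## 5 Rate of Approximation of RVGA and VWOGA

**Proof of Theorem 4.** If a scalar or vector function $\phi$ vanishes where $w(r)=0$, Hölder's inequality gives

$$\|\phi\|^2\le\int w(r)|\phi|^2.\tag{8}$$

In particular the form in step 1 is positive definite on $R_{s-1}E$.

We first count the elements. At the start of stage $s$ the choice $v^i=G_{s-1}u^i$ is admissible in step 2. So (8) gives $\|r\|\le1$ throughout the stage.

The function $\Psi(r)=\|r\|^p$ is convex and has derivative $p\|r\|^{p-2}w(r)r$ at $r\ne0$. The pointwise parallelogram identity and the concavity of $t^{p/2}$ give $\Psi(r+y)+\Psi(r-y)\le2\Psi(r)+2\Psi(y)$. Hence

$$\Psi(r-y)\le\Psi(r)-\langle\Psi'(r),y\rangle+2\Psi(y).$$

Let $\varphi$ be selected in step 3, and put $\delta=2^{-s}$. Let $c$ be the unit vector proportional to $(\int w(r)r^i\varphi)_i$. Take $y=\lambda c\varphi$ with $\lambda=(\delta/4)^{1/(p-1)}$. We find that $\Psi$ drops by at least

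$$\lambda\delta-2\lambda^p=2(\delta/4)^{p'}.$$

Thus stage $s$ adjoins at most $\frac12\,2^{(s+2)p'}$ elements. Summation over the stages gives the stated count.

We now estimate the error. Fix $f$ and $h$, and put

$$\rho_s=\Big(\int w_s(R_sf)^2\Big)^{1/2},\qquad b_s=N^{1/p-1/2}\|f-h\|_p+N^{1/2}2^{-s}\|h\|_{\mathcal A_1}.$$

By (8) it suffices to prove $\rho_s\le2b_s$.

In the Lewis basis we have $|f|\le\sqrt N\rho_0|u|$ pointwise. Therefore $\rho_0^2\le(\sqrt N\rho_0)^{2-p}\|f\|_p^p$, which gives $\rho_0\le N^{1/p-1/2}\|f\|_p\le b_0$.

At the end of stage $s$ we have $R_sf=\sum a_ir^i$, where $|a|=\sqrt N\rho_{s-1}$. Put $\Phi=w_sR_sf$. By the minimality in step 2, $\Phi$ annihilates $V$. Hence $\rho_s^2=\int\Phi f$. The stopping rule gives

$$\Big|\int\Phi g\Big|\le2^{-s}\sqrt N\rho_{s-1},\qquad g\in\mathcal D.$$

Since $|R_sf|\le|a||r|$ and $w_s^{p'-1}=(|r|/\|r\|)^{2-p'}$ where $r\neq0$, we also have

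$$\|\Phi\|_{p'}^{p'}\le(|a|\,\|r\|)^{p'-2}\rho_s^2.$$

Thus $\|\Phi\|_{p'}\le N^{1/p-1/2}\max\{\rho_{s-1},\rho_s\}$. Writing $f=(f-h)+h$, we obtain

$$\rho_s^2\le b_s\max\{\rho_{s-1},\rho_s\}.$$

Since $b_{s-1}\le2b_s$, induction gives $\rho_s\le2b_s$.

Finally, take the largest $s\ge0$ with $2^{(s+2)p'}\le m$, or $s=0$ if there is none. Then $2^{-s}<8m^{-1/p'}$, and $h=f$ gives the last assertion. ∎

**Proof of Theorem 5.** Suppose that $n$ elements of $\mathcal D$ are adjoined in succession. Let $d_j>0$ be the distance from the $j$-th of them to the span of all elements selected before it. The volume estimate [13, Lemma 2.1] gives

$$\Big(\prod_jd_j\Big)^{1/n}\le(n!\,\omega_n)^{1/n}\epsilon_n\le5\sqrt n\,\epsilon_n,$$

where $\omega_n$ is the volume of the Euclidean unit ball. By the inequality of arithmetic and geometric means,

$$\sum_jd_j^{-2}\ge(5\epsilon_n)^{-2}.\tag{9}$$

Adjoining $\varphi_j$ lowers the squared norm of a residual $r^i$ by $\langle r^i,\varphi_j\rangle^2/d_j^2$.

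(i) If stage $s$ adjoins $n\ge1$ elements, then $4^{-s}\sum d_j^{-2}\le1$. By (9) we have $2^{-s}\le5\epsilon_n$, so $n\le(5B2^s)^{1/\alpha}$. Sum over the stages and apply the error bound of Theorem 4.

(ii) Let $\Delta_j$ be the largest residual norm after $j$ steps. A residual $r$ of $f\in\mathcal A_1(\mathcal D)$ satisfies $\sup_g\langle r,g\rangle\ge\langle r,f\rangle=\|r\|^2$. So step $j$ lowers the sum of the squared errors by at least $t^2\Delta_{j-1}^4/d_j^2$. Summing over $n<j\le2n$ and using (9), we get

$$\Delta_{2n}^2\le5t^{-1}BN^{1/2}n^{-\alpha}\Delta_n.$$

Since $\Delta_1\le1$, induction over powers of two gives $\Delta_n\le5\cdot4^\alpha t^{-1}BN^{1/2}n^{-\alpha}$. Monotonicity of $\Delta_n$ completes the proof. ∎

We conclude by returning to two points raised in [14]. The first is the comparison of the VWOGA with $N$ separate runs of the scalar algorithm. The estimates in [14] for these two methods coincide. Under the assumption of Theorem 5, separate runs have the bound $N^\alpha m^{-\alpha}$, while the VWOGA has the bound $N^{1/2}m^{-\alpha}$. For $\alpha>1/2$ the vector algorithm thus gains a power of $N$.

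The second is simultaneous bilinear approximation. Let $\mathcal D$ consist of the normalized products in $L_2([0,1]^2)$, and let $s_j(f)$ be the singular values of the kernel $f$. In Theorem 4 take for $h$ the first $\lfloor m/N\rfloor$ terms of the Schmidt expansion of $f$. We find that the RVGA produces $m$ products and linear functionals $c_j$ on $E$ such that

$$\Big\|f-\sum_{j=1}^mc_j(f)\phi_j(x)\psi_j(y)\Big\|_{L_2}\le C\Big(\frac Nm\Big)^{1/\tau-1/2}\Big(\sum_js_j(f)^\tau\Big)^{1/\tau}$$

for all $f\in E$ and all $1\le\tau\le2$ at once.
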